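# A Short Proof of the Square Root Bound for Basic Network Creation Games with Interests on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a basic network creation game with interests, each of $n$ peers swaps incident links to reduce its maximum distance to the peers it is interested in. Interests are mutual, and the network must stay connected. Cord-Landwehr, Hüllmann, Kling, and Setzer (SAGT 2012) showed that every peer in an equilibrium tree has cost $\mathcal{O}(\sqrt n)$, and that the price of anarchy on trees is $\Theta(\sqrt n)$. Their upper bound rests on the construction and analysis of a special walk through the tree.

We give a short, self-contained proof of these results. The upper bound comes from one observation: in a rooted equilibrium tree, a deepest node of cost at least $k$ does not profit from linking to its grandparent instead of its parent. The same swap shows that, for $n\ge 6$, the largest possible cost of a peer in an equilibrium tree is exactly $1+\lfloor\sqrt{n-2}\rfloor$.

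# 1 Introduction

Network creation games ask how good a network can be if its links are chosen by selfish participants. In the *basic network creation game* (BNCG) of Alon et al. [1], a player may exchange an incident edge for another one in order to get closer to the remaining players. Cord-Landwehr et al. [3] refined this model by letting each player care only about some of the others, its *interests*.

This changes the equilibria considerably. If every player minimizes its maximum distance to all others, equilibrium trees have diameter at most 3 [1]. With interests, a player in an equilibrium tree can be at distance of order $\sqrt n$ from one of them. The main theorem of [3] states that nothing worse can happen. We give a simpler proof of this theorem.

## 1.1 Model & Notions

We use the MAX-version of the *basic network creation game with interests* (I-BNCG) from [3]. It is played by a set $V$ of $n\ge2$ nodes, which carries two simple undirected graphs. The *connection graph* $G=(V,E)$ is a tree, with distance function $d$. The *interest graph* $(V,I)$ is an arbitrary graph without isolated nodes. The neighbors of $v$ in the interest graph are its *interests*, denoted by $I(v)$. The *private cost* of $v$ and the *social cost* of $G$ are

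$$c(v):=\max_{u\in I(v)} d(v,u)\qquad\text{and}\qquad c(G):=\sum_{v\in V}c(v).$$

Because interests are mutual,

$$c(u)\ge d(v,u)\qquad\text{for all } u\in I(v). \tag{1}$$

The *swap* $v:[p\to g]$ replaces the edge $\{v,p\}$ by the edge $\{v,g\}$. The tree $G$ is in a *MAX-equilibrium* if no node can lower its private cost by swapping one or several of its incident edges while keeping $G$ connected. The *price of anarchy* [7] is the largest ratio, over all interest graphs on $n$ nodes, between the social cost of a tree in a MAX-equilibrium and the least social cost of any tree on $V$.

In a rooted tree, $\operatorname{depth}(v)$ is the distance from $v$ to the root. For a node $v$ other than the root, $T(v)$ denotes the subtree formed by the *parent* of $v$ and all descendants of that parent.

## 1.2 Related Work

Network creation games with a price per edge were introduced by Fabrikant et al. [5], and Halevi and Mansour [6] added interests to that model. Alon et al. [1] replaced edge prices by swaps.

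The closest work is that of Cord-Landwehr et al. [3], who proved the private cost bound (their Theorem 2.1) and determined the order of the price of anarchy (their Theorem 2.14). They first show that a node with several interests forms a *T-configuration* with two distant ones. From such configurations they build a node sequence called a *MAX-arrangement*. Four further lemmas show that costs fall slowly along the sequence, that it moves away from its first node, that its traversal uses each edge at most twice, and that a long such sequence exists. We know of no other approach to the bound. The subject is also treated in Chapter 3 of Cord-Landwehr's thesis [2], whose text we have not been able to compare.

Several of our ingredients come from [3]: the swap to a node at distance two, the idea that costs falling by one per step produce a quadratic sum, and the caterpillar shape of the lower bound instance. The swap also appears elsewhere. Ehsani et al. [4, Theorem 3.3] use it to get a recursion for subtree sizes in a game with sum costs. Yoshimura and Yamauchi [8] apply it to a suitably chosen leaf to bound the diameter of equilibrium trees under local information.

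## 1.3 Our Contribution

We replace T-configurations and MAX-arrangements by an extremal choice. We root the tree once and consider, for each $k$, a deepest node of cost at least $k$. A single swap compares these depths for consecutive values of $k$, and summing the resulting inequalities gives $c(v)<\sqrt{2n}+2$ in every equilibrium tree. No walk has to be constructed, so there are no overlaps to control. Together with one family of examples, this yields the price of anarchy $\Theta(\sqrt n)$ on trees. Section 2 contains the complete proof and uses no earlier results.

Section 3 gives two by-products for equilibrium trees. We recover the bound of [3] in terms of independent sets of the interest graph, and we determine the worst private cost exactly for all $n\ge6$. The estimates in [3] place this cost between roughly $\sqrt n$ and $2\sqrt n$.

# 2 Maximum Distance Games on Trees

We first bound the private costs, then show that the bound has the right order, and finally deduce the price of anarchy.

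## 2.1 Private Cost Upper Bound

**Theorem 2.1** *Let $G$ be a tree on $n$ nodes that is in a MAX-equilibrium for some interest graph. Then every node $v$ has $c(v)<\sqrt{2n}+2$. In particular, $c(v)\in\mathcal O(\sqrt n)$.*

*Outline of the proof:* A node of cost at least $k$ would move towards the root unless a distant interest held it back. This interest has cost at least $k-1$ and lies at least $k-3$ levels deeper. Hence the height of the tree is at least quadratic in the largest cost.

**Lemma 2.2 (Grandparent Swap)** *Let $G$ be a tree in a MAX-equilibrium, rooted at any node. Then every node $v$ of depth at least $2$ has an interest $u$ in $T(v)$ with $d(v,u)\ge c(v)-1$.*

**Proof.** Let $p$ be the parent and $g$ the grandparent of $v$. The swap $v:[p\to g]$ keeps the graph connected. Every path from $v$ to a node outside $T(v)$ begins with $v,p,g$, so these nodes get closer to $v$ by one. Every other distance from $v$ grows by at most one, since the detour $v,g,p$ replaces the deleted edge. If all interests of $v$ in $T(v)$ were within distance $c(v)-2$, the swap would therefore lower the cost of $v$. □

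**Proof of Theorem 2.1.** Let $D$ be the largest private cost. We may assume $D\ge4$. Choose $\{r,w\}\in I$ with $d(r,w)=D$ and root $G$ at $r$. For $3\le k\le D$ let

$$h_k:=\max\{\operatorname{depth}(v)\mid c(v)\ge k\}.$$

The node $w$ shows that $h_k$ is defined and that $h_k\ge D$.

For $4\le k\le D$, take a node $v$ of depth $h_k$ with $c(v)\ge k$, and let $u$ be its interest from Lemma 2.2. By (1), we have $c(u)\ge d(v,u)\ge k-1$. The path from $v$ to $u$ stays in $T(v)$, so it climbs at most one edge and then only descends. Thus

$$h_{k-1}\;\ge\;\operatorname{depth}(u)\;\ge\;\operatorname{depth}(v)+d(v,u)-2\;\ge\;h_k+k-3.$$

Summing over $k$ gives

$$n\;>\;h_3\;\ge\;D+\sum_{k=4}^{D}(k-3)\;=\;\frac{D^2-3D+6}{2}\;>\;\frac{(D-2)^2}{2}. \tag{2}$$

Hence $D<\sqrt{2n}+2$. □

## 2.2 The Upper Bound is Asymptotically Tight

The following variant of the instances in [3] serves for both the private and the social cost.

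**Theorem 2.3** *For all integers $D\ge3$ and $n\ge(D-1)^2+2$, there are an interest graph on $n$ nodes and a tree in a MAX-equilibrium in which at least $n-(D-1)^2$ nodes have private cost $D$.*

**Proof.** *Construction:* Put $k:=D-2$ and

$$(a_0,a_1,\dots,a_{2k}):=(0,1,\dots,k-1,k,k-1,\dots,1,0).$$

These numbers sum to $k^2$. On a path with $k^2$ edges, mark nodes $s_1,\dots,s_{2k}$ in this order such that $d(s_i,s_{i+1})=a_i$. Attach one leaf to every $s_i$, and a second leaf to each of $s_1$ and $s_{2k}$ (see Figure 1). This uses $k^2+2k+3=(D-1)^2+2$ nodes. Attach all remaining nodes as leaves to $s_k$, and let $L_i$ be the set of leaves at $s_i$.

Adjacent nodes of the path are interested in each other. So are any two leaves that lie in the same set $L_i$ or in consecutive sets $L_i,L_{i+1}$. There are no other interests.

```
 o   o   o           o   o   o
  \ /    |           |    \ /
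   s1----s2----*-----s3----s4
```

Figure 1: The tree for $D=4$ and $n=11$. The leaves at $s_2$ and $s_3$ have cost 4.

A leaf $v\in L_i$ has cost $c(v)=\max\{a_{i-1},a_i\}+2$. In particular, the nodes of $L_k\cup L_{k+1}$ have cost $D$, and there are at least $n-(D-1)^2$ of them.

*Equilibrium:* The nodes of the path have cost 1 and cannot improve. For a leaf $v\in L_i$, choose interests $x\in L_{i-1}\setminus\{v\}$ and $y\in L_{i+1}\setminus\{v\}$, where $L_0:=L_1$ and $L_{2k+1}:=L_{2k}$. Since $|a_{i-1}-a_i|=1$,

$$d(x,y)=a_{i-1}+a_i+2=2c(v)-3.$$

By the triangle inequality, every node of the tree $G-v$ is at distance at least $c(v)-1$ from $x$ or from $y$. The leaf $v$ can only reattach itself to one such node, so its cost cannot drop below $c(v)$. □

## 2.3 The Price of Anarchy

**Theorem 2.4** *For $n\ge8$, the price of anarchy of the MAX-version of the I-BNCG on trees lies between $\sqrt{n/32}$ and $\sqrt{2n}+2$. In particular, it is $\Theta(\sqrt n)$.*

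**Proof.** For any interest graph, every tree has social cost at least $n$, and a star has social cost at most $2n$. The upper bound thus follows from Theorem 2.1.

For the lower bound, apply Theorem 2.3 with $D=\lfloor\sqrt{n/2}\rfloor+1$. In the resulting equilibrium, at least $n/2$ nodes have cost greater than $\sqrt{n/2}$. The ratio to the optimum is therefore at least $(n/2)\sqrt{n/2}\,/\,(2n)=\sqrt{n/32}$. □

# 3 Further Properties of Equilibrium Trees

The proof of the main result is complete. This section draws two more conclusions from the same argument.

## 3.1 Cost Bound by Independent Sets in the Interest Graph

Inequality (2) provides a long path in the tree. This gives the $\mathcal O(M)$ bound of [3, Corollary 3.2] directly.

**Corollary 3.1** *Let $G$ be a tree in a MAX-equilibrium, and let $M$ be the size of a maximum independent set in the interest graph. Then every node $v$ has $c(v)\le 2M+3$.*

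**Proof.** We may assume that the largest private cost $D$ is at least 4. By (2), $G$ contains a path of length $h_3\ge(D^2-3D+6)/2$. Take every $(D+1)$-st node of this path, starting at one end. These nodes have pairwise distance greater than $D$, so no two of them are interested in each other. Hence $M>h_3/(D+1)>(D-4)/2$, that is, $D\le 2M+3$. □

## 3.2 The Exact Worst Case Private Cost

For $n=(D-1)^2+2$, the example in [3, Theorem 2.10] has a node of cost $D$. Counting nodes instead of levels shows that this cannot be exceeded.

**Lemma 3.2** *Let $G$ be a tree in a MAX-equilibrium, rooted at any node, and let $k\ge3$ be an integer. If $\operatorname{depth}(v)\ge2$ and $c(v)\ge k$, then $T(v)$ has at least $\binom{k-1}{2}+2$ nodes.*

**Proof.** We use induction on $k$. Let $u$ be the interest of $v$ from Lemma 2.2. The path from $v$ to $u$ lies in $T(v)$ and has at least $k$ nodes. This settles the case $k=3$.

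For $k\ge4$, the path has at least three edges, and only the first can climb. Its last two edges therefore descend. It follows that $\operatorname{depth}(u)\ge2$, that $T(u)\subseteq T(v)$, and that only the last two nodes of the path lie in $T(u)$. By (1) we have $c(u)\ge k-1$, so the induction hypothesis gives

$$|T(v)|\;\ge\;(k-2)+|T(u)|\;\ge\;(k-2)+\binom{k-2}{2}+2\;=\;\binom{k-1}{2}+2. \qquad\square$$

**Theorem 3.3** *For $n\ge6$, the largest private cost, over all interest graphs on $n$ nodes and all trees in a MAX-equilibrium, is exactly $1+\lfloor\sqrt{n-2}\rfloor$.*

**Proof.** This value is at least 3, and Theorem 2.3 attains it. Conversely, let $v_0,v_1,\dots,v_D$ be a path in an equilibrium tree with $\{v_0,v_D\}\in I$ and $D\ge3$. Both ends have cost at least $D$. Apply Lemma 3.2 with $k=D$, once to $v_0$ with root $v_D$ and once to $v_D$ with root $v_0$.

The first subtree is the component of $v_0$ after deleting the edge $\{v_1,v_2\}$. The second is the component of $v_D$ after deleting the edge $\{v_{D-2},v_{D-1}\}$. They are disjoint, and both miss the $D-3$ nodes $v_2,\dots,v_{D-2}$. Hence

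$$n\;\ge\;2\left(\binom{D-1}{2}+2\right)+D-3\;=\;(D-1)^2+2. \qquad\square$$

# 4 Outlook and Future Work

Our upper bounds use stability only against single swaps from a neighbor to a neighbor of that neighbor. They therefore remain valid for trees in which players can make only such local moves.

Theorem 3.3 settles the worst private cost on trees, but not the leading constant of the price of anarchy. For $n\ge8$, Theorems 2.4 and 3.3 place the price of anarchy between $\sqrt{n/32}$ and $1+\sqrt{n-2}$. Closing this gap would require knowing how many nodes can have high cost at once, and how small the social optimum can be for the same interests.
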